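\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\DeclareMathOperator{\Null}{Null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Corrected Recovery Bound for\\ Graph-Based Debiasing of Underreported Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the recovery guarantee for GRAUD, the method of Jiang and Xie for estimating event counts and discovery probabilities on a graph. The guarantee is false as printed. Examples on two nodes show that both model errors must enter both bounds, and that a singular value must be squared. We prove it with these two corrections, under the original hypotheses, and with a smaller constant that is asymptotically optimal. The proof shows that the objective grows quadratically away from its minimizer, and then evaluates it at the ground truth. Uniqueness and exact recovery follow from the same inequality.
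\end{abstract}

\section{Introduction}

Records of emergency calls or infections contain only part of the events that took place. If each of $n$ events is recorded with probability $p$, the recorded count estimates the product $np$ and does not separate its factors. Jiang and Xie \cite{JX} separate them by using the counts at all nodes of a graph together. Their estimator, GRAUD, solves a convex program that asks $\log p$ to be smooth on the graph and $\log n$ to be nearly linear in known features. Their main result \cite[Theorem 3]{JX} bounds its error.

Our aim is a simpler proof of that result. The printed inequality cannot be proved, since it fails on a graph with one edge. We therefore prove a corrected statement, and show by examples why each correction is needed. The argument in \cite{JX} actually works with a different noise term from the one in its statement, and our theorem covers both.

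\subsection{Related work}

DasGupta and Rubin \cite{DR} discuss the difficulty of estimating both parameters of a binomial distribution. After taking logarithms, the graph problem becomes one of splitting a sum into two structured signals. McCoy and Tropp \cite{MT} study such problems in general, and Mohammadi, Babaie-Zadeh and Thanou \cite{MBT} study them for graph signals. The closest works are \cite{JX} and its extension to over-reporting by Wu, Jiang and Xie \cite{WJX}. Theorem 1 of \cite{WJX} states the same bound with a different singular value, and our counterexamples apply to that statement too.

The proof we compare with is the one in \cite{JX}. It shifts the variables, splits the two errors into four orthogonal components, and bounds two of these by the penalties. It then expands the other two in bases of the null spaces, bounds them through the data term, and reassembles the pieces. Uniqueness is proved separately, and the constraints are not treated. We replace these steps by one inequality that holds at every feasible point.

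The tools are classical. Quadratic growth at a constrained minimizer is a standard fact of convex optimization. Joint coercivity of a data term and a penalty is the basic hypothesis of Morozov's theory of regularization \cite[Chapter 1]{Mor}. Lemma \ref{lem} is a form of the triangle inequality for sines of angles (see \cite{CPZ}), which we prove from a familiar reflection identity. The quadratic form $Q$ and the pair $(\bar u,\bar v)$ used below already occur in \cite{JX}. No result from these works is assumed.

Sections \ref{setting} and \ref{program} recall the model and the estimator. Section \ref{theory} states the results, Section \ref{examples} gives the examples, and Section \ref{conclusion} concludes. The proofs are in the Appendix and do not depend on the examples.

\section{Problem setting}\label{setting}

Let $G$ be an undirected graph with $M$ nodes, at least one edge, and Laplacian $L$. It may be disconnected and may have positive edge weights. The space $\Null(L)$ consists of the vectors that are constant on each component. At node $i$ we observe $y_i\sim\operatorname{Binomial}(n_{0,i},p_{0,i})$. Put
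\[
u_0=\log n_0,\qquad v_0=\log p_0,\qquad \tilde y=\log y,
\]
where $y_i\ge1$ is understood, so that the logarithms exist. Logarithms, positive parts $(\cdot)_+$ and inequalities between vectors are taken entrywise. Our results are deterministic. They use only that $u_0\ge\tilde y$ and $v_0\le0$, which hold for every outcome.

The features form a matrix $X\in\R^{M\times K}$ of full column rank. We write $H=I-X(X^TX)^{-1}X^T$, and $P$ for the orthogonal projection onto $\Null(L)^\perp$. The sampling error and the two model errors are
\[
\epsilon_y=\tilde y-u_0-v_0,\qquad \epsilon_u=u_0^THu_0,\qquad \epsilon_v=v_0^TLv_0 .
\]

\section{The debiasing program: GRAUD}\label{program}

For $\lambda_1,\lambda_2>0$, the estimate $(u^*,v^*)$ is the solution of
\begin{equation}\label{prog}
\min_{u\ge\tilde y,\ v\le0}\ F(u,v),\qquad
F(u,v)=\|\tilde y-u-v\|^2+\lambda_1v^TLv+\lambda_2u^THu .
\end{equation}
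Let $\lambda_{\min}$ denote the smallest nonzero eigenvalue. The bound printed in \cite[Theorem 3]{JX} is
\begin{equation}\label{printed}
\|u^*-u_0\|^2\le\frac{2c_0^2}{\delta_1}\|\epsilon_y\|^2+\frac{\epsilon_u}{\lambda_{\min}(H)},\qquad
\|v^*-v_0\|^2\le\frac{2c_0^2}{\delta_1}\|\epsilon_y\|^2+\frac{\epsilon_v}{\lambda_{\min}(L)},
\end{equation}
where $\delta_1$ is the smallest singular value of $[\,L\ \ H\,]$ and
\[
c_0=2+\frac1{\sqrt{\lambda_1\lambda_{\min}(L)}}+\frac1{\sqrt{\lambda_2\lambda_{\min}(H)}} .
\]
In \cite{WJX}, $\delta_1$ is replaced by the smallest singular value $\delta_2$ of a matrix whose columns are orthonormal bases of $\Null(L)$ and $\Null(H)$. Under Assumption \ref{ass} below, this is the largest number such that
\begin{equation}\label{delta2}
\|w+z\|^2\ge\delta_2^2\,(\|w\|^2+\|z\|^2)\qquad\text{for all }w\in\Null(L),\ z\in\Null(H).
\end{equation}
The proof in \cite{JX} uses the symbol $\delta_1$ in the role of the constant $\delta_2^2$ in \eqref{delta2}.

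\section{Theoretical Analysis}\label{theory}

\subsection{Property of the Null Spaces}

We keep the identifiability assumption of \cite{JX}. Their other assumption, that $\epsilon_u$ and $\epsilon_v$ are small, is not needed.

\begin{assumption}\label{ass}
$\Null(L)\cap\Null(H)=\{0\}$.
\end{assumption}

Since $\one\in\Null(L)$, the orthogonal projection $H$ is then nonzero, so $\lambda_{\min}(H)=1$. Our two constants are
\[
\sigma=\min_{w\in\Null(L),\ \|w\|=1}\|Hw\|>0,\qquad
\kappa=1+\frac1{\lambda_1\lambda_{\min}(L)}+\frac1{\lambda_2}.
\]
Thus $\sigma$ is the sine of the smallest angle between the null spaces. For a connected graph it equals $\|H\one\|/\sqrt M$. These constants are at least as good as the earlier ones:
\begin{equation}\label{compare}
\kappa\le c_0^2,\qquad \sigma\ge\delta_1,\qquad \sigma\ge\delta_2 .
\end{equation}
The first inequality follows by expanding the square. For the other two, let $w$ attain $\sigma$. Then $\delta_1^2\le\|Lw\|^2+\|Hw\|^2=\sigma^2$, and \eqref{delta2} with $z=Hw-w$ gives $\delta_2^2\le\sigma^2$.

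The only geometry we need is that a vector close to both null spaces is short.

\begin{lemma}\label{lem}
For every $x\in\R^M$ we have $\sigma\|x\|\le\|Hx\|+\|Px\|$.
\end{lemma}

\subsection{Recovery Guarantee}

The lemma gives a quantitative form of uniqueness.

\begin{proposition}\label{prop}
Under Assumption \ref{ass}, problem \eqref{prog} has a unique solution, and every feasible $(u,v)$ satisfies
\begin{equation}\label{growth}
\max\{\|u-u^*\|^2,\ \|v-v^*\|^2\}\le\frac{\kappa}{\sigma^2}\bigl(F(u,v)-F(u^*,v^*)\bigr).
\end{equation}
\end{proposition}

The recovery bound is \eqref{growth} at the ground truth. We also give a version for the noise term
\[
\epsilon=\epsilon_y+Hu_0+Pv_0
\]
that appears in the proof in \cite{JX}. Note that $\epsilon=\tilde y-\bar u-\bar v$, where $\bar u=u_0-Hu_0$ and $\bar v=v_0-Pv_0$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, the solution of \eqref{prog} satisfies the following bounds.
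\begin{enumerate}
\item[(i)] With $\eta^2=\|\epsilon_y\|^2+\lambda_1\epsilon_v+\lambda_2\epsilon_u$,
\[
\max\{\|u^*-u_0\|^2,\ \|v^*-v_0\|^2\}\le\frac{\kappa}{\sigma^2}\,\eta^2 .
\]
\item[(ii)] With $s=(\tilde y-\bar u)_+$ and $R^2=\|\epsilon\|^2+(\lambda_2-1)_+\|s\|^2$,
\[
\|u^*-u_0\|\le\frac{\sqrt\kappa}{\sigma}R+\sqrt{\frac{\epsilon_u}{\lambda_{\min}(H)}},\qquad
\|v^*-v_0\|\le\frac{\sqrt\kappa}{\sigma}R+\sqrt{\frac{\epsilon_v}{\lambda_{\min}(L)}} .
\]
Moreover, $\|s\|^2\le\epsilon_u$.
\end{enumerate}
\end{theorem}

Part (i) and \eqref{compare} give the corrected form of \eqref{printed} at once.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, both inequalities in \eqref{printed} hold when $\|\epsilon_y\|^2$ is replaced by $\eta^2$ and $\delta_1$ by $\delta_1^2$ or $\delta_2^2$. The factor $2$ and the last term of each inequality may then be dropped. In particular, if $\epsilon_y=0$ and $\epsilon_u=\epsilon_v=0$, then $u^*=u_0$ and $v^*=v_0$.
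\end{corollary}

\begin{remark}\label{rem}
The computation in \cite{JX} ends with \eqref{printed} for $\epsilon$ in place of $\epsilon_y$ and $\delta_2^2$ in place of $\delta_1$. It compares the solution with $(\bar u,\bar v)$, which is feasible only when $s=0$. It also uses $\|a-b\|^2\le\|a\|^2+\|b\|^2$, which omits a cross term. If $s=0$, or if $\lambda_2\le1$, then $R=\|\epsilon\|$, and squaring (ii) gives
\[
\|u^*-u_0\|^2\le\frac{2c_0^2}{\delta_2^2}\|\epsilon\|^2+\frac{2\epsilon_u}{\lambda_{\min}(H)},\qquad
\|v^*-v_0\|^2\le\frac{2c_0^2}{\delta_2^2}\|\epsilon\|^2+\frac{2\epsilon_v}{\lambda_{\min}(L)} .
\]
This is the conclusion of that computation with the cross term accounted for. Section \ref{further} shows that neither the cross term nor the term in $s$ can be discarded.
\end{remark}

\begin{remark}
The proofs of Proposition \ref{prop} and part (i) work for any closed convex feasible set that contains $(u_0,v_0)$. They therefore cover the unconstrained problem and both programs of \cite{WJX}. The factor $1/2$ on the data term there amounts to doubling $\lambda_1$ and $\lambda_2$.
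\end{remark}

\section{Examples}\label{examples}

\subsection{Counterexamples to the Printed Bound}\label{counter}

Let $G$ be a single edge, so that $v^TLv=(v_1-v_2)^2$ and $\lambda_{\min}(L)=2$. Fix any $\lambda_1,\lambda_2>0$. For an integer $m\ge1$ and an even integer $k\ge2$, take
\[
X=(m,\,m+1)^T,\qquad y=\tfrac12(k^m,\,k^{m+1})^T,\qquad \tau=\log(1+1/k).
\]
Assumption \ref{ass} holds, with $\sigma^2=1/(2\|X\|^2)$. The pair $u^*=X\log k$, $v^*=-\one\log2$ is feasible and has $F=0$, so it is the solution. Each of the following ground truths has integer counts $n_0\ge y$ and probabilities in $(0,1)$, and so produces $y$ with positive probability.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $u_0-u^*$ & $v_0-v^*$ & $\|\epsilon_y\|^2$ & $\epsilon_u$ & $\epsilon_v$\\
\midrule
A & $\tau X$ & $-\tau X$ & $0$ & $0$ & $\tau^2$\\
B & $\tau\one$ & $-\tau\one$ & $0$ & $\tau^2/\|X\|^2$ & $0$\\
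C & $\tau X$ & $-m\tau\one$ & $\tau^2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
All three errors tend to zero as $k\to\infty$, so assuming them small does not exclude these cases.

In case A the first inequality of \eqref{printed} asserts $u^*=u_0$, and in case B the second asserts $v^*=v_0$. Both are false, whatever positive value $\delta_1$ has. Hence $\epsilon_v$ must enter the bound for $u$, and $\epsilon_u$ the bound for $v$. For instance, case A with $m=1$ and $k=10$ has $y=(5,50)$ and $n_0=(11,121)$, while the estimated counts are $(10,100)$. No other estimator satisfies \eqref{printed} either. Indeed, $(u^*,v^*)$ is itself a possible ground truth with all errors zero, so the estimate of $u$ would have to equal both $u^*$ and $u^*+\tau X$.

Case C shows that the singular value must be squared, even without model error. The matrix $L^2+H$ has trace $5$ and determinant $4\sigma^2$. The Gram matrix of unit vectors spanning the two null spaces has trace $2$ and determinant $\sigma^2$. Their smallest eigenvalues are $\delta_1^2$ and $\delta_2^2$, so $\delta_1,\delta_2\ge\sigma/\sqrt2=1/(2\|X\|)$. With either constant, \eqref{printed} would give $\|X\|^2\tau^2\le4c_0^2\|X\|\tau^2$. This fails for large $m$, because $c_0$ does not depend on $m$.

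\subsection{Sharpness of the Corrected Bound}\label{further}

\paragraph{The constant in (i).}
Keep $G$, $X$ and $y$ as above. Put $f=(-\frac12,\frac12)^T$ and $(\theta_0,\theta_1,\theta_2)=\kappa^{-1}(1,\frac1{2\lambda_1},\frac1{\lambda_2})$, so that $\theta_0+\theta_1+\theta_2=1$. For $t>0$ take
\[
u_0=u^*+t(X-\theta_2f),\qquad v_0=v^*-t\bigl((m+\tfrac12)\one+\theta_1f\bigr).
\]
Then $\epsilon_y=-t\theta_0f$ and $\eta^2\le\frac{t^2}2(\theta_0^2+2\lambda_1\theta_1^2+\lambda_2\theta_2^2)=t^2/(2\kappa)$. Both squared errors are at least $2m^2t^2\ge4m^2\kappa\eta^2$. Rounding the counts $e^{u_0}$ up to integers has a vanishing effect as $k\to\infty$ with $m,t$ fixed. Since $4m^2\sigma^2\to1$ as $m\to\infty$, the constant $\kappa/\sigma^2$ cannot be multiplied by a fixed factor less than one, for any $\lambda_1,\lambda_2$.

\paragraph{The cross term in (ii).}
Let $G$ be a triangle, $X=(1,2,3)^T$, $\lambda_1=1/3$ and $\lambda_2=1$. The vector $z=(1,-2,1)^T$ satisfies $Hz=z$ and $Lz=3z$. For even $k\ge2$ define $t>0$ by $e^{-3t}=1-2/k^2$. Fix $0<\alpha\le1/4$ and take
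\[
n_0=(k,k^2,k^3)^T,\qquad y=\tfrac12(k,\,k^2-2,\,k^3)^T,\qquad v_0=-(t+\log2)\one-\alpha z .
\]
Then $\epsilon=tz$. The pair $(\bar u+tz/3,\ \bar v+tz/3)$ is feasible and the gradient of $F$ vanishes there, so it is the solution. Hence $\|v^*-v_0\|^2-\epsilon_v/\lambda_{\min}(L)\ge4\alpha t$. As $k\to\infty$, this exceeds any fixed multiple of $\|\epsilon\|^2=6t^2$.

\paragraph{The term in $s$ in (ii).}
On a single edge take $X=(m,1)^T$ with $m\ge2$, $n_0=y=2\cdot\one$, $p_0=\frac12\one$ and $\lambda_1=1$. With $\|\epsilon\|$ in place of $R$, the right sides in (ii) would be bounded uniformly in $m$ and $\lambda_2\ge1$. The feasible pair $(X\log2,0)$ has an objective value independent of $\lambda_2$, so $Hu^*\to0$ as $\lambda_2\to\infty$. That is, $u_1^*-mu_2^*\to0$. Since $u_2^*\ge\log2$, we get $\liminf\|u^*-u_0\|\ge(m-1)\log2$, which is unbounded in $m$.

\section{Conclusion}\label{conclusion}

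The squared error of GRAUD in each of $u$ and $v$ is at most $\kappa/\sigma^2$ times the value of its objective at the ground truth. This corrects the recovery bounds stated in \cite{JX,WJX} and confirms their qualitative conclusion: for a fixed graph, fixed features and fixed penalties, the estimation error vanishes with the sampling and model errors.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

The vector $x-Px$ lies in $\Null(L)\ne\{0\}$ and is no longer than $x$. So we can write $x-Px=tw$ with $0\le t\le1$, $w\in\Null(L)$ and $\|w\|=\|x\|$. Because $w$ and $x$ have equal norms, $\|w-tx\|=\|x-tw\|=\|Px\|$. Therefore
\[
\sigma\|x\|=\sigma\|w\|\le\|Hw\|\le t\|Hx\|+\|w-tx\|\le\|Hx\|+\|Px\|. \tag*{$\square$}
\]

\subsection{Proof of Proposition \ref{prop}}

The quadratic part of $F$ is $Q(a,b)=\|a+b\|^2+\lambda_1b^TLb+\lambda_2\|Ha\|^2$. Apply Lemma \ref{lem} to $a$ and to $b$, and use $\|Pa\|\le\|a+b\|+\|Pb\|$ and $\|Hb\|\le\|a+b\|+\|Ha\|$. This gives
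\begin{equation}\label{coercive}
\sigma\max\{\|a\|,\|b\|\}\le\|a+b\|+\|Pb\|+\|Ha\|\le\sqrt{\kappa\,Q(a,b)},
\end{equation}
where the last step is Cauchy--Schwarz together with $b^TLb\ge\lambda_{\min}(L)\|Pb\|^2$. Thus $Q$ is positive definite, and $F$ attains its minimum on the closed feasible set at some $(u^*,v^*)$.

Let $(u,v)=(u^*+a,v^*+b)$ be feasible. The segment between the two points is feasible, and along it
\[
F(u^*+ta,\,v^*+tb)=F(u^*,v^*)+gt+Q(a,b)\,t^2,\qquad 0\le t\le1,
\]
for some $g\in\R$. Minimality at $t=0$ forces $g\ge0$, so $t=1$ gives $Q(a,b)\le F(u,v)-F(u^*,v^*)$. With \eqref{coercive} this proves \eqref{growth}, which implies uniqueness. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

(i) The pair $(u_0,v_0)$ is feasible, $F(u_0,v_0)=\eta^2$, and $F(u^*,v^*)\ge0$. Apply \eqref{growth}.

\medskip\noindent
(ii) The vector $\bar v$ averages $v_0$ over each component of $G$, so $\bar v\le0$ and $(\bar u+s,\bar v)$ is feasible. Also $\tilde y-\bar u=\epsilon+\bar v\le\epsilon$ and $\tilde y-\bar u\le u_0-\bar u=Hu_0$. For either $d=\epsilon$ or $d=Hu_0$, we thus have $d_i\ge s_i$ wherever $s_i>0$, and so $\|d-s\|^2\le\|d\|^2-\|s\|^2$. It follows that
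\[
F(\bar u+s,\bar v)=\|\epsilon-s\|^2+\lambda_2\|Hs\|^2\le R^2,\qquad
\|u_0-(\bar u+s)\|^2\le\epsilon_u-\|s\|^2 .
\]
In particular $\|s\|^2\le\epsilon_u$. Finally, $\|v_0-\bar v\|^2=\|Pv_0\|^2\le\epsilon_v/\lambda_{\min}(L)$. Apply \eqref{growth} at $(\bar u+s,\bar v)$ and use the triangle inequality. \hfill$\square$

\end{document}
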